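# When does learning to cut need data? Three sample complexities for two scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned cut selection is judged by two scores, the gap closed and the size of the branch-and-cut tree. The known sample complexity bounds do not distinguish them. Both scores are known functions of the instance and the cut, so data is needed only because the best selection rule may be too expensive to run. We ask how many samples it takes to compete with ReLU networks with $W$ weights and $L$ layers when the learned rule may be any circuit of size $S$.

Let $d=WL\log W$. Under a nonuniform exponential time hypothesis, for $S$ ranging from polynomial to exponential size, the answer is:

- zero for the gap closed over tableau cuts;
- $\Theta(d/(\epsilon\log S))$ for the gap closed over all Chvátal–Gomory cuts;
- $\Theta(d/\epsilon^2)$ for the tree size over either pool.

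The upper bounds are unconditional, and the lower bounds allow unlimited training time. Some hypothesis is unavoidable: at polynomial sizes, each of the three nontrivial problems needs a positive number of samples if and only if $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. For learners that may return a list of networks, the results confirm the conjecture of Khalife and Lodi that the gap closed admits a better sample bound.

## 1 Introduction

Integer programming solvers choose their cutting planes (cuts) by heuristics, and much recent work replaces these heuristics by trained models. The number of training instances required was bounded from above in [BPSV21] for constant Chvátal–Gomory (CG) multipliers, and in [CKFB24] for neural networks. For networks with $W$ weights and $L$ layers, moderate coefficients and accuracy $\epsilon$, the bound is $d/\epsilon^2$ up to logarithmic factors, where $d=WL\log W$. Khalife and Lodi [KL25] state lower bounds of order roughly $d/\epsilon$, for both scores and for two pools of cuts. They conjecture that the upper bound can be improved for the gap closed.

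This paper starts from two observations about their setting.

1. **There are no unknown labels.** A learner allowed to return any rule would return the best cut for every instance, without looking at data. The need for samples must therefore come from the cost of that rule. Shattering alone does not detect this. The argument of [KL25] uses [AB09, Theorem 19.5], in which the adversary chooses the labels. On the instances shattered in the Transfer Lemma of [KL25], one constant multiplier vector always closes the whole gap.

   *The first contribution* is to identify when samples are needed. We give the learned rule a budget of $S$ gates and derive sample lower bounds from the circuit complexity of satisfiability. A converse shows that such a hypothesis is necessary.

2. **Only one score can be checked cheaply.** Two cuts can be compared for gap closed by solving two linear programs (LPs). No such test is known for the tree size.

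   *The second contribution* is to show that this changes the sample complexity, and to determine the change up to constant factors (Table 1).

**Table 1.** Sample complexity under the hypotheses of Corollary 3.5. All upper bounds are unconditional.

| Pool | Gap closed | Tree size |
|---|---|---|
| all CG cuts | $\Theta\big(d/(\epsilon\log S)\big)$ | $\Theta(d/\epsilon^2)$ |
| tableau cuts | $0$ | $\Theta(d/\epsilon^2)$ |

Learning with a known labeling was introduced for binary classification in [BB11], where the rates $0$, $1/\epsilon$ and $1/\epsilon^2$ arise from the combinatorics of the class. Here the class is fixed and the rates arise from the complexity of the score.

The benefit of comparing candidates is also known. Comparing two experts before acting gives constant regret [BGI+23], which already yields a $1/\epsilon$ rate in expectation for finite classes. Logarithmic savings from longer lists appear in list prediction [MSTY23] and in learning from demonstrations [JLB+25]. Our upper bound adapts these multiplicative-weights ideas. The main work lies in the matching lower bounds.

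In integer programming, [CB26] shows that selecting cuts by LP improvement can produce exponentially larger trees, and [Sha26] shows that training shared CG multipliers is NP-hard. Trade-offs between samples and *training* time are derived from NP-hardness in [BKST25]. Training time is unrestricted here.

Section 2 fixes the model and Section 3 states the results. Section 4 lists open problems. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Cutting planes and branch and cut

An instance $I$ is a feasible program
$$\max\{c^{\mathsf T}x: Ax\le b,\ x\ge0,\ x\in\mathbb Z^n\}$$
with $m=3n$ rows and integer data of absolute value at most $n^2$, whose relaxation $P$ lies in $[0,n]^n$.

A vector $u\in[0,1]^m$ gives the CG cut $\pi x\le\beta$, where $\pi=\lfloor u^{\mathsf T}A\rfloor$ and $\beta=\lfloor u^{\mathsf T}b\rfloor$. Every such cut satisfies
$$\pi x<\beta+1\quad\text{for all }x\in P.\tag{1}$$
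The *tableau pool* consists of the $m$ cuts whose multipliers are the fractional parts of the rows of the inverse of an optimal basis. The basis comes from a fixed polynomial-time LP routine.

Let $\mathrm{IP}(I)$ and $\mathrm{LP}(I)$ be the optimal values of the program and its relaxation, and let $\mathrm{LP}(I,u)$ be the LP value after the cut. Let $T(I,u)$ be the number of nodes created by branch and bound once the cut is added at the root. The solver branches on fractional variables and uses no presolve or further cuts. As in [BPSV21, CKFB24], the tree size is capped at a limit $B$. We write both scores as losses in $[0,1]$:
$$\ell_{\rm gap}(I,u)=\frac{\mathrm{LP}(I,u)-\mathrm{IP}(I)}{\mathrm{LP}(I)-\mathrm{IP}(I)},\qquad \ell_{\rm tree}(I,u)=\frac{\min\{T(I,u),B\}}{B},$$
with $0/0=0$.

The branching and node selection rules are deterministic and otherwise arbitrary, unless the solver is said to be *standard*. In a standard solver, the LP solution and the branching variable are polynomial-time functions of the instance, the cut and the node. The open node with the largest LP value is processed first, and ties are broken by the lexicographic order of paths from the root. The search stops at the first processed node with an integral solution.

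### 2.2 Learning theory

A *selector* maps each instance to a cut of the pool, given by a tableau row or by a rational vector $u$. Networks act as selectors as in [KL25]. Over all CG cuts, a network reads $(A,b,c)$, and its $m$ outputs are clipped to $[0,1]$ to give $u$. Over the tableau pool, it assigns a number to each $(I,\pi,\beta)$, and the first maximizer is chosen.

Let $\mathcal F$ be the selectors given by ReLU networks with at most $L$ layers and at most $W$ nonzero parameters, each a ratio of integers of absolute value at most $W^L$. This precision suffices for the bit extraction by which networks attain their VC dimension [BHLM19]. Put
$$d=WL\log W,$$
with logarithms in base two.

**Definition 2.1.** The *sample complexity* $N(\text{score},\text{pool})$ is the least $t$ for which some randomized learner has the following property. For every distribution $\mathcal D$ on instances, it maps $t$ independent samples to a selector $g$, computed by a Boolean circuit with at most $S$ gates, such that with probability at least $0.99$,
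$$\mathbb E_{\mathcal D}\,\ell(I,g(I))\le\min_{f\in\mathcal F}\mathbb E_{\mathcal D}\,\ell(I,f(I))+\epsilon .$$

Gates are arbitrary functions of two bits. The learner has unlimited time, so it can evaluate both scores on any instance it likes.

Throughout, $C$ is a sufficiently large constant, $n$ is sufficiently large, and
$$n^2\le W,\qquad C\le L\le W^{1/3},\qquad \tfrac1W\le\epsilon\le\tfrac1{50},\qquad W^C\le S\le2^n,\qquad B\le 2^{n/10}.$$
Each nonzero parameter has $W^{O(1)}$ possible positions and $W^{O(L)}$ possible values, so $\log|\mathcal F|=O(d)$. Exact rational arithmetic evaluates any $f\in\mathcal F$ with $W^{O(1)}$ gates. Learners that return a member of $\mathcal F$ are therefore a special case.

A *formula of order $v$* has $v\ge3$ Boolean variables and $v$ clauses, each an arbitrary condition on three distinct variables. Let $\mathrm{Sat}(v)$ be the least size of a circuit deciding satisfiability of these formulas. Then $\mathsf{NP}\subseteq\mathsf{P/poly}$ if and only if $\mathrm{Sat}(v)=v^{O(1)}$.

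**Definition 2.2.** An integer $v$ is *hard* if $3\le v\le n/30$ and $\mathrm{Sat}(v)>S^C$.

## 3 Statement of results

### 3.1 The pool of all CG cuts

**Theorem 3.1.** We have
$$N(\mathrm{gap},\mathrm{all})=O\Big(\frac{d}{\epsilon\log S}\Big).$$
The selector runs a list of networks from $\mathcal F$ and keeps the cut with the best LP value. For networks with arbitrary real parameters, $O(d/\epsilon)$ samples give the same loss guarantee with a list of $O(\epsilon^{-1}\log\epsilon^{-1})$ such networks.

**Theorem 3.2.** If $v$ is hard, then $N(\mathrm{gap},\mathrm{all})=\Omega\big(d/(\epsilon v)\big)$.

**Theorem 3.3.** If $v$ is hard and $B\ge2^{2v+4}/\epsilon$, then $N(\mathrm{tree},\mathrm{all})=\Theta(d/\epsilon^2)$, for all branching and node selection rules.

Some comments on these statements follow.

- In Theorem 3.1, one may instead add all the listed cuts as a single round. The resulting LP bound is at least as good.
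- The lower bounds apply to every learned rule that fits in $S$ gates. This includes larger networks and graph neural networks of finite precision, as well as rules that solve LPs or explore part of the tree before choosing.
- The learner of Theorem 3.3 knows the gap closed by every cut. In the worst case, this proxy does not reduce the order of the number of instances needed for the tree size.

### 3.2 The pool of tableau cuts

**Theorem 3.4.**

(a) $N(\mathrm{gap},\mathrm{tab})=0$. If $L\ge n^C$, a single member of $\mathcal F$ is optimal on every instance.

(b) Under the hypotheses of Theorem 3.3, $N(\mathrm{tree},\mathrm{tab})=\Theta(d/\epsilon^2)$.

Part (a) is elementary. It shows that, for bounded integer data, VC dimension alone gives no lower bound, even for learners confined to $\mathcal F$.

### 3.3 Tightness and the role of the hypothesis

The hypothesis below is a nonuniform form of the exponential time hypothesis [IPZ01].

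**Corollary 3.5.** Suppose that $\mathrm{Sat}(v)\ge2^{av}$ for some $a>0$ and all large $v$. Then there is $a'>0$ such that Table 1 holds whenever $S\le B^{a'}$, with constants depending on $a$.

For $S=W^{O(1)}$, the two rates over all CG cuts are thus $WL/\epsilon$ and $WL\log W/\epsilon^2$. A restriction on $S$ of this form is needed. For a standard solver, $(nB)^{O(1)}$ gates suffice to try every tableau cut up to the node limit, and no samples are then required.

**Theorem 3.6.** Fix $\epsilon\le1/50$, a standard solver and $B=2^{\lfloor n/10\rfloor}$. Fix polynomially bounded $W(n)$ and $L(n)$ in the range of Section 2.2. Let $N$ be any of $N(\mathrm{gap},\mathrm{all})$, $N(\mathrm{tree},\mathrm{all})$ and $N(\mathrm{tree},\mathrm{tab})$. The following are equivalent:

(i) $\mathsf{NP}\subseteq\mathsf{P/poly}$.

(ii) For some polynomial $S(n)$, we have $N=0$ for all large $n$.

If (i) fails, then for every polynomial $S\ge W^C$ and every $\alpha>0$ there are infinitely many $n$ for which $N(\mathrm{gap},\mathrm{all})=\Omega(d/(\epsilon n^\alpha))$ and both tree size complexities are $\Theta(d/\epsilon^2)$.

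## 4 Discussion and open problems

The three rates correspond to three situations. When the best cut can be found quickly, no data is needed. When cuts can be compared quickly, data only has to suggest candidates, and the rate is $1/\epsilon$. When comparison is itself hard, the deterministic score acts like a noisy label, and the rate is $1/\epsilon^2$.

Theorem 3.1 improves the bound for the gap closed by using several networks. It says nothing about learners that must return one network of the original size. For arbitrary real parameters, we do not know whether the saving of $\log S$ persists. The hard instances are also artificial, and it is open whether set cover or facility location, the families tested in [KL25], show the same three rates.

## Appendix A. Proofs of main results

### A.1 The upper bound for the gap closed

**Lemma A.1.** Let $H$ be a finite set of at least two selectors, let $0<\gamma<1/2$, and let $\lambda\ge3$. From $t=\lceil\ln|H|/(\gamma\ln\lambda)\rceil$ samples one can draw a list of $k=\lceil(\lambda/\gamma)\ln(1/\gamma)\rceil$ members of $H$ with the following property. For each fixed $h^*\in H$, the probability that all listed selectors are strictly worse than $h^*$ on a fresh instance is at most $3\gamma$. The probability is over the samples, the list and the fresh instance.

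*Proof.* Put $\theta=\gamma/\lambda$. For a distribution $p$ on $H$, let
$$U(p,I)=\big\{h\in H:\ p\{g:\ell(I,g(I))\le\ell(I,h(I))\}\le\theta\big\}.$$
Considering a member of $U(p,I)$ with the largest loss shows that $p(U(p,I))\le\theta$.

Start with unit weights on $H$. At step $i$, let $p_i$ be the normalized weights, and multiply the weights in $U(p_i,I_i)$ by $\lambda$. The total weight grows by a factor of at most $1+\gamma$ per step. If the weight of $h^*$ is multiplied $M$ times, then $\lambda^M\le|H|e^{\gamma t}$, so $M\le2\gamma t$.

Choose $J$ uniformly in $\{1,\dots,t\}$ and draw the $k$ selectors independently from $p_J$. Since $I_i$ is independent of $p_i$, a fresh instance $I$ satisfies
$$\Pr[h^*\in U(p_J,I)]=\mathbb EM/t\le2\gamma.$$
Outside this event, each draw is at least as good as $h^*$ with probability above $\theta$. All draws then fail with probability at most $e^{-\theta k}\le\gamma$. ∎

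*Proof of Theorem 3.1.* Apply the lemma with $H=\mathcal F$, $\gamma=\epsilon/300$, $\lambda=\sqrt S$ and an optimal $h^*$. By Markov's inequality, with probability at least $0.99$ the list is at least as good as $h^*$ outside a set of instances of measure $\epsilon$. The cut with the least LP value has the least gap loss. Finding it takes $kW^{O(1)}\le S$ gates. The sample size is $O(d/(\epsilon\log S))$.

For real parameters, let $\Pi(t)$ be the largest number of sequences of cuts that the class produces on $t$ instances. We bound it as in [BHLM19, CKFB24]. Fix one of the $W^{O(W)}$ placements of the nonzero parameters. Once the signs in earlier layers are fixed on all $t$ instances, the inputs to the next layer are polynomials of degree $O(L)$ in the parameters. The same holds for the outputs, which are compared with $0$ and $1$. It then holds for the entries of $u^{\mathsf T}(A,b)$, which are compared with $O(n^3)$ integers. Any $s\ge2$ such polynomials have $(sL)^{O(W)}$ sign patterns [War68]. Multiplying over the layers gives $\Pi(t)\le(tW)^{O(WL)}$.

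Draw $t$ samples, and let $H$ contain one network for each sequence of cuts on them. Let $h^*\in H$ agree on the samples with an optimal network $f^*$. By the double sampling bound [BEHW89], the probability that their cuts differ on a set of measure above $\epsilon/2$ is at most $2\Pi(2t)2^{-\epsilon t/4}$. Since $\log(d/\epsilon)=O(\log W)$, some $t=O(d/\epsilon)$ makes this at most $1/200$, with $\log|H|=O(d)$. Now apply the lemma to $H$ on fresh samples, with $\lambda=3$ and $\gamma=\epsilon/1200$, and use Markov's inequality again. ∎

### A.2 Tools for the lower bounds

Our programs have at most $n$ variables and are padded as follows. Each extra variable has cost zero and a row $x_j\le0$. The last $\kappa\le n$ rows are $0\le\tau_i$, where $\tau\in\{0,1\}^\kappa$ is a *tag*. All other unused rows are $0\le0$. The device of storing information in redundant rows comes from [KL25].

The first lemma is a version of the bit extraction of [BHLM19].

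**Lemma A.2.** For $1\le w\le n$ there is $\kappa\le n$ with $2^\kappa=\Omega(d/w)$ such that every map $\{0,1\}^\kappa\to\{0,1\}^w$ is computed by a network with at most $L-4$ layers and $W/2$ nonzero parameters. The parameters are integers of absolute value at most $W^L$.

*Proof.* Treat the output bits in parallel, each with a budget of $W'=W/(2w)\ge\sqrt W/2$ parameters. For a small constant $c_1>0$, put
$$r=\lfloor\tfrac18\log W\rfloor,\quad\Lambda=\lfloor c_1L\rfloor,\quad\kappa_1=\lfloor\log(c_1W')\rfloor,\quad\kappa_2=\lfloor\log(r\Lambda)\rfloor .$$
Then $\kappa=\kappa_1+\kappa_2$ satisfies $2^\kappa=\Omega(d/w)$ and $\kappa\le\log d\le n$.

One layer converts the input into integers $i<2^{\kappa_1}$ and $j<2^{\kappa_2}$. Let $a_i<2^{r\Lambda}$ be the integer whose $j$th bit is the desired output. For integers $a$ and $\theta$,
$$\mathbf 1[a\ge\theta]=\mathrm{ReLU}(a-\theta+1)-\mathrm{ReLU}(a-\theta).\tag{2}$$
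Hence $a_i=a_0+\sum_{h\ge1}(a_h-a_{h-1})\mathbf 1[i\ge h]$ is computed with $O(2^{\kappa_1})$ parameters.

Starting from $a=a_i$, run stages $s=\Lambda-1,\dots,0$. Given $a<2^{r(s+1)}$, compute $\mathbf 1[a\ge h2^{rs}]$ for $1\le h<2^r$. The bits $g_p$ of $a$ with $rs\le p<r(s+1)$, and the remainder $a\bmod2^{rs}$, are linear in $a$ and these indicators. Add $\sum_p\mathrm{ReLU}(g_p-|j-p|)$ to an accumulator, and pass on $j$ and the remainder. The accumulator ends with bit $j$ of $a_i$.

A stage uses $O(1)$ layers and $O(r2^r)$ parameters. Since $\Lambda r2^r\le W^{11/24}\log W=o(W')$, all the budgets are met when $c_1$ is small. ∎

Say that a satisfiable formula has *type* $b\in\{0,1\}$ if all its satisfying assignments give the first variable the value $b$. The next lemma combines the minimax argument for hard-core distributions [Imp95] with the self-reduction of [Sel79].

**Lemma A.3.** Fix a constant $c_2\ge1$, let $C$ be large in terms of $c_2$, and let $v$ be hard. For formulas of order $v$ and circuits of size at most $S^{c_2}$, the following hold.

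(a) There is a distribution $\mu$ on satisfiable formulas under which every circuit finds a satisfying assignment with probability at most $1/4$.

(b) There are distributions $\mu_0,\mu_1$ on formulas of types $0,1$ such that every circuit $G$ satisfies $|\Pr_{\mu_1}[G=1]-\Pr_{\mu_0}[G=1]|\le\epsilon$.

*Proof.* There are $2^{O(v\log v)}$ formulas, and both $v$ and $1/\epsilon$ are at most $S$.

(a) Otherwise, the minimax theorem gives a random circuit that succeeds with probability above $1/4$ on each satisfiable formula. By a union bound, some list of $O(v\log v)$ circuits contains a successful one for every satisfiable formula. Checking their outputs gives $\mathrm{Sat}(v)\le S^{O(c_2)}$, a contradiction.

(b) Consider the game in which one player picks formulas $\varphi_0,\varphi_1$ of types $0,1$, and the other picks $G$ and receives $G(\varphi_1)-G(\varphi_0)$. If the value is at most $\epsilon$, take the marginals of an optimal strategy of the first player. The bound holds in absolute value because $G$ can be complemented.

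Otherwise, some random circuit accepts every formula of type 1 with probability at least $\epsilon$ higher than every formula of type 0. By Hoeffding's inequality and a union bound, a threshold of $O(\epsilon^{-2}v\log v)$ fixed circuits computes the type whenever there is one. On any satisfiable formula, its answer is therefore a value of the first variable that extends to a satisfying assignment. Impose this value in all clauses containing that variable, rename so that the next variable is first, and repeat. After $v$ calls, check the assignment obtained. Again $\mathrm{Sat}(v)\le S^{O(c_2)}$, a contradiction. ∎

### A.3 The lower bound for the gap closed

**Lemma A.4.** Let $3\le v\le n/30$. From a satisfiable formula $\varphi$ of order $v$ and a tag $\tau$, one can build in polynomial time an instance $I(\varphi,\tau)$ with the following properties.

(a) For some $\omega\in\{0,1\}^{10v}$, the multiplier vector $u(\omega)$ has gap loss $0$. Here $u(\cdot)$ is an affine map independent of $\varphi$ and $\tau$, with $O(v)$ nonzero coefficients, each a ratio of integers of size $O(v)$.

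(b) From any CG cut with gap loss below $1$, a satisfying assignment can be computed in polynomial time.

*Proof of Theorem 3.2.* Take $\kappa$ from Lemma A.2 with $w=10v$, and put $K=2^\kappa$. For each tag $\tau$, draw $\varphi_\tau\sim\mu$ independently. Let $\mathcal D$ put mass $4\epsilon/K$ on each $I(\varphi_\tau,\tau)$, and the remaining mass on a fixed instance with no gap. By Lemmas A.2 and A.4(a), some member of $\mathcal F$ looks up $\omega$ from the tag and has expected loss zero.

Suppose that $t\le K/(40\epsilon)$. A given tag $\tau$ is absent from the sample with probability at least $9/10$. Conditionally on this event, the returned selector is independent of $\varphi_\tau$. Building the instance, running the selector and decoding its cut takes $S^{O(1)}$ gates. By Lemmas A.3(a) and A.4(b), its loss on $I(\varphi_\tau,\tau)$ is then $1$ with probability at least $3/4$.

The fraction $Z$ of tags with loss $1$ thus has $\mathbb EZ\ge27/40$, which gives $\Pr[Z>1/4]>1/2$. So for some fixed choice of the formulas, the selector has expected loss at least $4\epsilon Z>\epsilon$ with probability above $1/2$. Hence $N>K/(40\epsilon)=\Omega(d/(\epsilon v))$. ∎

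*Proof of Lemma A.4.* The use of parity follows the hardness proofs for CG separation [CF96, Eis99].

Let $E$ have one element for each variable, each clause, and each occurrence of a variable in a clause, so that $|E|=5v$. Put $E_0=E$, and define $E_1,\dots,E_{10v}\subseteq E$ as follows.

- For each variable and each value, take the set containing the variable and, if the value is $0$, all its occurrences.
- For each clause and each of its eight local assignments, take the set containing the clause and its occurrences that are assigned $1$. If the local assignment violates the clause, take the empty set instead.

The $2v$ sets that agree with a satisfying assignment partition $E$. Conversely, suppose that at most $2v$ of these sets cover every element an odd number of times. There must be exactly one set for each variable and one nonempty set for each clause. An occurrence is covered an odd number of times exactly when its two sets agree on the value of the variable. The sets therefore describe a satisfying assignment.

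Take variables $\xi_e$ for $e\in E$, together with $\zeta_0,\dots,\zeta_{10v}$ and $h$. Write $f_j=2\zeta_j-\sum_{e\in E_j}\xi_e-2$. The program is
$$\max h\quad\text{s.t.}\quad \xi_e\le2,\quad h\le1,\quad f_0=h,\quad -h\le(2v+1)f_j\le h\ \ (j\ge1).$$
The triple $(\xi,f,h)$ is a system of affine coordinates, and the bounds $0\le\zeta_j\le n$ follow from the other constraints. The LP value is $1$. The integer point $\xi=0$, $\zeta=\mathbf 1$, $h=0$ is feasible. After adding the extra variables there are $n+10v+1\le2n$ rows, which leaves room for the tag.

(a) Let $J$ index the partition given by a satisfying assignment, and let $\omega$ be its indicator vector. Use the multipliers

- $1/2$ on $f_0-h\le0$;
- $\omega_j/(4v+2)$ on $(2v+1)f_j-h\le0$;
- $(4v+1)/(4v+2)$ on $h\le1$.

The weighted sum of the rows is
$$\tfrac12\Big(f_0+\sum_{j\in J}f_j\Big)\le\frac{4v+1}{4v+2}.$$
Because $J$ gives a partition, the left side has integer coefficients and an integer constant term. Rounding gives $f_0+\sum_Jf_j\le0$. On $P$ this sum is at least $h/(2v+1)$, so the cut forces $h=0$. Thus $\mathrm{IP}=0$ and the loss is zero.

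(b) A cut with loss below $1$ removes the whole face $Q=P\cap\{h=1\}$. By (1), $\beta<\pi x<\beta+1$ on $Q$. This face is the box
$$\xi\in[0,2]^E,\qquad f_0=1,\qquad |f_j|\le\tfrac1{2v+1}\ \ (j\ge1).$$
Let $w_j$ be the coefficient of $\zeta_j$ in $\pi$. On $Q$, up to an integer constant,
$$\pi x=\sum_e\alpha_e\xi_e+\frac12\sum_{j\ge1}w_jf_j+\frac{w_0}2,\qquad\text{where }\alpha_e=\pi_{\xi_e}+\frac12\sum_{j\ge0:\,e\in E_j}w_j .$$
The range of this function has length less than $1$, so
$$2\sum_e|\alpha_e|+\frac1{2v+1}\sum_{j\ge1}|w_j|<1.$$
Each $\alpha_e$ lies in $\frac12\mathbb Z$ and must therefore vanish. Also $\sum_{j\ge1}|w_j|\le2v$. The value at the center of $Q$ is not an integer, so $w_0$ is odd. Hence the sets $E_j$ with $j\ge1$ and $w_j$ odd number at most $2v$ and cover every element an odd number of times. They give a satisfying assignment. ∎

### A.4 The lower bound for the tree size

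**Lemma A.5.** Let $3\le v\le n/30$. There are two fixed inequalities $\Gamma_0,\Gamma_1$ and a fixed variable $x^\circ$ with the following property. From a formula $\varphi$ of order $v$ and type $b$, and a tag $\tau$, one can build in polynomial time, without knowing $b$, an instance $I'(\varphi,\tau)$ such that:

(a) both $\Gamma_0$ and $\Gamma_1$ are tableau cuts, for every optimal basis;

(b) after $\Gamma_b$ is added, the tree has at most $2^{2v+4}$ nodes;

(c) if any CG cut gives a tree with fewer than $B$ nodes, then its coefficient on $x^\circ$ is congruent to $b$ modulo $2$.

*Proof of Theorems 3.3 and 3.4(b).* For the upper bound, minimize the empirical loss over $\mathcal F$. Hoeffding's inequality and a union bound show that $O(\log|\mathcal F|/\epsilon^2)=O(d/\epsilon^2)$ samples suffice.

The lower bound uses Assouad's method, with Lemma A.3(b) in place of label noise. Take $\kappa$ from Lemma A.2 with $w=1$. Put $K=2^\kappa$ and $\eta=12\epsilon<1/4$. For $\sigma\in\{0,1\}^K$, define $\mathcal D_\sigma$ as follows:

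1. Draw a uniform tag $\tau$.
2. Set $b=\sigma_\tau$ with probability $\frac12+\eta$, and $b=1-\sigma_\tau$ otherwise.
3. Draw $\varphi\sim\mu_b$ and return $I'(\varphi,\tau)$.

*The benchmark.* Some member of $\mathcal F$ looks up $\sigma_\tau$ and selects $\Gamma_{\sigma_\tau}$. Over all CG cuts, it puts the multiplier $1/2$ on one of two fixed rows, as shown in the proof of Lemma A.5(a). Over the tableau pool, it outputs minus the $\ell_1$ distance between the coefficients of the candidate and those of $\Gamma_{\sigma_\tau}$. Either step adds at most four layers and $O(nL)=o(W)$ parameters. By Lemma A.5(b) and the bound on $B$, the expected loss of this network is at most $\frac12-\eta+\epsilon$.

*The learned selector.* Let $G(\varphi,\tau)$ be the parity of the coefficient of $x^\circ$ in the selected cut. It is computed by $S^{O(1)}$ gates. By Lemma A.5(c), the loss is $1$ whenever $G\ne b$. Put $a_\tau=\Pr_{\varphi\sim\mu_0}[G(\varphi,\tau)=1]$. By Lemma A.3(b), the same probability under $\mu_1$ is within $\epsilon$ of $a_\tau$. For either value of $\sigma_\tau$, it follows that
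$$\Pr[G\ne b\mid\tau]\ge\tfrac12-\eta+2\eta|a_\tau-\sigma_\tau|-\epsilon.$$
The excess loss is therefore at least $2\eta Z-2\epsilon$, where $Z=K^{-1}\sum_\tau|a_\tau-\sigma_\tau|$.

*The information in the sample.* If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$\mathrm{KL}(\mathcal D_\sigma\,\|\,\mathcal D_{\sigma'})\le\frac{2\eta}K\ln\frac{1+2\eta}{1-2\eta}\le\frac{16\eta^2}K.$$
Suppose that $t\le K/(32\eta^2)$. By Pinsker's inequality, the two laws of the sample are at total variation distance at most $1/2$. For uniform $\sigma$, this gives $\mathbb E|a_\tau-\sigma_\tau|\ge1/4$ for every $\tau$. Hence $\mathbb EZ\ge1/4$, and $\Pr[Z>1/8]\ge1/7$.

When $Z>1/8$, the excess loss is greater than $\eta/4-2\epsilon=\epsilon$. So for some $\sigma$ the learner fails with probability at least $1/7$, and $N>K/(32\eta^2)=\Omega(d/\epsilon^2)$. ∎

*Proof of Lemma A.5.* The program contains two copies of Jeroslow's parity obstruction [Jer74]. A satisfying assignment activates copy $b$, and $\Gamma_i$ disables copy $i$.

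Put $q=\lfloor n/5\rfloor$. The variables, all with upper bound $1$, are:

- $y_{p0}$ and $y_{p1}$, for each variable $p$ of $\varphi$;
- $z_i$, and a *block* of variables $x_{il},x'_{il}$ with $1\le l\le q$, for each $i\in\{0,1\}$;
- one further variable $h$.

Let $Y$ be the sum of all the $y$ variables, and $X$ the sum of all the block variables. Put
$$D_i=\sum_l(x_{il}-x'_{il}),\qquad\Delta_i=(v-Y)+(1-y_{1i}).$$
The program maximizes $z_0+z_1-Y-2X-nh$ subject to
$$\begin{aligned}
&1\le2y_{p0}+2y_{p1}\le2&&\text{for all }p,&&\text{(T1)}\\
&y_{pa}+y_{p'a'}+y_{p''a''}\le2&&\text{if a clause forbids }(a,a',a'')\text{ on }(p,p',p''),&&\text{(T2)}\\
&2z_i+2D_i\le1,\quad3z_i\le2&&\text{for }i=0,1,&&\text{(T3)}\\
&2D_i+h\ge1-4\Delta_i&&\text{for }i=0,1.&&\text{(T4)}
\end{aligned}$$
It has $4q+2v+3\le n$ variables. After adding the extra variables it has at most $n+10v+6\le2n$ rows, of which we list (T3) first. Let $\Gamma_i$ be $z_i+D_i\le0$, and let $x^\circ=x'_{11}$.

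At a feasible integer point, $y$ encodes a satisfying assignment, so $\Delta_b=0$. Then (T3) gives $z=0$ and $D_b\le0$, and (T4) gives $h=1$. Taking $X=0$ is feasible. Hence $\mathrm{IP}=-v-n$.

We use two facts about an LP optimum at a node with no branching constraints on block variables. They hold with or without the cut $\Gamma_b$.

*Fact 1. If neither $y_{p0}$ nor $y_{p1}$ is fixed to $1$, their sum is $1/2$.* Otherwise, scaling the pair down keeps all constraints and improves the objective.

*Fact 2. If each $i$ has $\Delta_i\ge1/2$ or $D_i\le0$, then $X=0$.* Set both blocks to zero, and replace $z_i$ by $\max\{0,z_i-\sum_lx'_{il}\}$. The new value is at most $z_i$ and at most $\max\{0,z_i+D_i\}$, so (T3) and the cut still hold. The branching constraints also hold, since no feasible node has $z_i\ge1$. In (T4), either the right side is negative or the left side has not decreased. The objective rises by at least $X$, so $X=0$.

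(a) At the root, Fact 1 gives $\Delta_i\ge v/2$, and Fact 2 gives $X=0$. Thus $z_0=z_1=1/2$, and (T4) is slack. The only tight constraints involving the $4q+2$ variables $z,x,x'$ are the two rows $2z_i+2D_i\le1$ and the $4q$ nonnegativity constraints of the blocks.

The nonbasic variables of a basis correspond to $n$ linearly independent tight constraints, which must include all these $4q+2$. Let $s_i$ be the slack of $2z_i+2D_i\le1$. The tableau row of $z_i$ is then $z_i+D_i+s_i/2=1/2$. Its multiplier is $1/2$ on that one row, and its cut is $\Gamma_i$.

(b) Add $\Gamma_b$, so that $D_b\le0$. Consider a feasible node with no branching constraints on block variables. If every pair $y_{p0},y_{p1}$ has a member fixed to $1$, then $y$ encodes a satisfying assignment and $\Delta_{1-b}=1$. Otherwise Fact 1 gives $\Delta_{1-b}\ge1/2$. In both cases Fact 2 gives $X=0$ at every optimum.

By induction, the solver never branches on a block variable. The tree has depth at most $2v+3$, and so has at most $2^{2v+4}$ nodes.

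(c) Fix a vector $y^*$ encoding a satisfying assignment. For $s\in\{0,1\}$, let $Q_s$ consist of the points such that

- $y=y^*$, $z=0$ and $h=0$;
- block $1-b$ is zero, except that $x'_{1-b,1}=s$;
- block $b$ is any point of $[0,1]^{2q}$ with $D_b=1/2$.

These points have $\Delta_b=0$ and $\Delta_{1-b}=1$, and they lie in $P$. Their objective value is at least $-v-2(2q+1)>\mathrm{IP}$.

Every vertex of $Q_s$ has one coordinate equal to $1/2$ and all others integral. Put $g(x)=\pi x-\beta$. By (1), each vertex has either $g=1/2$ or $g\le0$.

Suppose first that $g\equiv1/2$ on both $Q_0$ and $Q_1$. Comparing the two sets shows that $x'_{1-b,1}$ has coefficient zero. Now take the point of $Q_0$ whose only nonzero block entries are $x_{b1}=1$ and $x'_{b1}=1/2$. It shows that $x'_{b1}$ has an odd coefficient. So the coefficient of $x'_{11}$ has parity $b$, as required.

Otherwise, for some $s$, the set $Q_s\cap\{g=1/2\}$ is empty or a proper face of $Q_s$. It therefore lies in a set on which some coordinate of block $b$ equals a constant $a\in\{0,1\}$. Let $R$ be the face of $Q_s$ on which that coordinate equals $1-a$. All vertices of $R$ have $g\le0$, so all of $R$ survives the cut.

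Call a node *live* if its relaxation meets $R$. A live node has LP value above $\mathrm{IP}$, so it must be branched on. After fixing any $q-1$ or fewer coordinates of block $b$ to binary values, $D_b$ still takes every value in $[-1,1]$. In particular, the root is live. At a live node there are two cases:

- If the branching variable is constant on $R$, its value there is an integer, and one child is live.
- Otherwise, both children are live, provided that the path to them fixes at most $q-2$ of the variables that are not constant on $R$.

The tree is finite and no live node is a leaf. It therefore has at least $2^{q-2}\ge2^{n/10}\ge B$ nodes. ∎

### A.5 Learning without samples, and the remaining statements

*Proof of Theorem 3.4(a).* Compute the tableau, solve one LP for each of its $m$ cuts, and keep a cut $(\pi^*,\beta^*)$ of least value. This rule has $n^{O(1)}$ gates and is optimal on every instance.

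A network of size and depth $n^{O(1)}$ can simulate it. By (2), it obtains the bits of the polynomially bounded integer inputs. It implements NAND as $1-\mathrm{ReLU}(a+a'-1)$. It then gives the candidate $(\pi,\beta)$ the value $-\|(\pi,\beta)-(\pi^*,\beta^*)\|_1$. ∎

*Proof of Corollary 3.5.* Take $v=\lceil(C/a)\log S\rceil+1$, so that $\mathrm{Sat}(v)>S^C$. Recall that $1/\epsilon\le S$ and $B\le2^{n/10}$. For small $a'$, the condition $S\le B^{a'}$ then gives $v\le n/30$ and $2^{2v+4}/\epsilon\le B$. Apply Theorems 3.1–3.4. ∎

*Proof of Theorem 3.6.* Suppose that (i) fails. We may assume $\alpha<1/2$. Since $\mathrm{Sat}$ is not polynomially bounded, infinitely many $v$ are hard for $n=\lceil v^{1/\alpha}\rceil$. For large such $v$, the condition on $B$ also holds. Theorems 3.2–3.4 give the stated bounds, so (ii) fails.

Now suppose that (i) holds. Then the whole polynomial hierarchy has circuits of polynomial size. It is enough to find, on every instance, a cut whose loss is within $\epsilon$ of the best in the pool, in polynomial time with an oracle in the hierarchy. The learner returns the resulting circuit without taking samples.

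The multipliers producing a given CG cut are the solutions of a system of weak and strict linear inequalities with polynomially bounded integer data. Every cut therefore has a multiplier vector of polynomial bit length. A function computable within the hierarchy can be minimized over such strings within the hierarchy. For the gap closed, minimize $\mathrm{LP}(I,u)$. For the tree size, it remains to estimate the loss within $\epsilon/2$.

Consider the tree obtained without pruning by bound. Each branching shortens the integer range of a variable within $[0,n]$, so nodes are binary strings of length at most $n^2$. They can be recognized in polynomial time. Give each feasible node the key $(-\text{LP value},\text{path})$, ordered lexicographically. Keys increase from parent to child, so a standard solver processes nodes in order of their keys.

The least key of a node with an integral solution can be found with an $\mathsf{NP}$ oracle. If $M$ feasible nodes have a smaller key, then $T=1+2M$. Given that key, $M$ is a $\#\mathsf P$ function. Such functions can be approximated within any fixed factor greater than $1$ in deterministic polynomial time with a $\Sigma_2^p$ oracle [Sto85]. This estimates $\min\{T,B\}/B$ within $\epsilon/2$, and (ii) follows. ∎
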